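Claude

*Autonomous unpublished manuscript*

# A Sublinear Iteration Bound for the Alternating Step Method on Random Assignment Problems

### Abstract

We analyze the *alternating step method* of Eckstein and Bertsekas on the $n\times n$ assignment problem with independent exponential costs of mean $n$, after arcs costing more than $25\log n$ have been deleted. The method starts from zero, uses a fixed penalty $\lambda$, and is never restarted. With probability tending to one and $\lambda=n^{-1/4}$, rounding the running average gives the exact optimal assignment after $n^{3/4}\,\mathrm{polylog}\,n$ iterations. The iterates themselves converge linearly, with an error bound that halves every $n^{6/7}\,\mathrm{polylog}\,n$ iterations. For $n^{-1/4}\le\lambda\le n^{1/2}$, we show that $\lambda n$ iterations are, up to logarithmic factors, necessary and sufficient to bring every coordinate of the average within $1/4$ of the optimum. The main tool is a dual error bound for the random assignment problem that holds for all price vectors at once.

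**Key Words:** Linear programming, alternating direction methods, random assignment, error bounds, parallel algorithms

## 1. Introduction

Eckstein and Bertsekas (1990) introduced the alternating step method and proved that it converges at a globally linear rate on linear programs. In their experiments it did well on one class, sparse random assignment problems, and they expected parallelism to make it competitive there. Since each iteration is almost perfectly parallel, this expectation depends on the number of iterations. They took the penalty $\lambda$ proportional to the largest cost. Problems with 200, 400, and 600 persons then needed 180, 390, and 430 iterations, and problems with 1024 persons needed between 440 and 930.

This paper studies the iteration count in the standard model with exponential costs, restricted to the $O(\log n)$ cheap arcs at each node. When $\lambda$ is comparable to the retained costs, the count is linear in $n$ up to logarithmic factors. That choice balances the initial primal and dual errors, but it is polynomially worse than a smaller one. With $\lambda$ smaller by a factor of about $n^{1/4}$, the same algorithm identifies the exact optimum in about $n^{3/4}$ iterations.

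Section 2 states the results. The method is a diagonally preconditioned primal-dual hybrid gradient method in the sense of Pock and Chambolle (2011). Rates for restarted methods of this kind are governed by a sharpness constant (Applegate, Hinder, Lu, and Lubin 2023). For totally unimodular problems, Hinder (2023) and Cole, Hertrich, Tao, and Végh (2023) give explicit worst-case bounds for first-order methods, of more than quadratic order in $n$. Belief propagation approximates a random assignment in a bounded number of iterations (Salez and Shah 2009), while the bounds for exact solution due to Bayati, Shah, and Sharma (2008) and Brunsch, Cornelissen, Manthey, and Röglin (2012) are at least linear. We know of no earlier sublinear bound for an alternating direction or primal-dual gradient method on this problem. We make no comparison with parallel algorithms based on global linear algebra.

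Section 3 studies shortest alternating paths. Its starting point, the change of variables given by a shortest path tree, is taken from Mordant (2026). Logarithmic bounds on the relevant arc costs go back to Frieze and Sorkin (2007), and the scale $\sqrt n$ of the cheapest alternating cycles appears in the numerical work of Houdayer and Martin (1998).

Section 4 proves the dual error bound. Its key step says that a small total violation of optimality spoils the prices of few nodes. This is analogous to the reliable spanner property of Buchin, Har-Peled, and Oláh (2020).

Section 5 derives the convergence rate. It combines the usual proximal point identity (see He and Yuan 2012) with a discrete version of the classical virial argument for oscillating systems, which takes the place of restarts.

Section 6 proves the lower bound by an injection that shifts the costs of the optimal arcs, a device also used in Ta-Shma's (2015) proof of the isolation lemma.

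## 2. *The Alternating Step Method for Assignment Problems*

Let $L=\log n$. We write $F\lesssim G$, or $G\gtrsim F$, if $F\le L^CG$ for an absolute constant $C$ and all large $n$. The symbol $\tilde O(t)$ denotes a quantity of magnitude $\lesssim t$. An event holds with *high* probability if it fails with probability $o(1)$, and with *overwhelming* probability if it fails with probability smaller than every power of $1/n$. Unmarked norms and distances are Euclidean.

There are $n$ persons $i$ and $n$ objects $j'$. The costs $c_{ij}$ are independent exponential variables of mean $n$. Let $x^*$ be the optimal assignment, which is almost surely unique. Call an arc *retained* if $c_{ij}\le 25L$, and consider

$$\text{minimize } c^{\mathsf T}x\quad\text{subject to } Ax=\mathbf 1,\quad 0\le x\le \mathbf 1, \tag{AP}$$

where $A$ is the incidence matrix of the retained arcs. The other coordinates of $x$ are zero. Let $d(v)$ be the degree of node $v$, and let $r(x)=\mathbf 1-Ax$. With relaxation factor 1 and $q_v=d(v)$, the alternating step method is

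$$\begin{aligned}
x_{ij}^{k+1}&=P_{[0,1]}\Big[x_{ij}^k+\frac12\Big(\frac{r_i(x^k)}{d(i)}+\frac{r_{j'}(x^k)}{d(j')}-\frac{c_{ij}-\pi_i^k-\pi_{j'}^k}{\lambda}\Big)\Big],\\
\pi_v^{k+1}&=\pi_v^k+\frac{\lambda}{d(v)}\,r_v(x^{k+1}).
\end{aligned}$$

We start from $x^0=0$ and $\pi^0=0$. Let $\bar x^k=(x^1+\dots+x^k)/k$, and let $\Pi^*$ be the set of optimal multipliers of (AP).

**Theorem 1.** There is an absolute constant $C$ such that, with high probability, $x^*$ solves (AP) and the following hold for all $\lambda\in[n^{-1/2},n^{1/2}]$.

(i) With $K_1=L^C(\lambda n+\sqrt n/\lambda)$, every arc satisfies $\sum_{k\ge1}|x^k_{ij}-x^*_{ij}|\le K_1$. Hence $\|\bar x^k-x^*\|_\infty\le 1/4$ for all $k\ge4K_1$.

(ii) With $K_2=L^C(\lambda n+\sqrt n/\lambda+n^{6/7})$,
$$\max\{\|x^k-x^*\|,\ \mathrm{dist}(\pi^k,\Pi^*)\}\le 2^{-k/K_2}\qquad\forall\,k\ge K_2.$$

**Theorem 2.** Let $\lambda\in(0,n^{1/2}]$ depend only on $n$. With high probability, neither $x^k$ nor $\bar x^k$ is within $1/4$ of $x^*$ in the maximum norm for any
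$$k\le\max\Big\{\frac{\lambda n}{50L},\ \frac1{100\lambda}\Big\}.$$

The two theorems match, up to logarithmic factors, when $\lambda\ge n^{-1/4}$ for the average and when $\lambda\ge n^{-1/7}$ for the iterates themselves.

For the proof of Theorem 1, relabel the objects so that $x^*$ assigns $i'$ to $i$. The *residual network* has an arc $i\to j'$ of length $c_{ij}$ for each retained pair with $i\ne j$, and an arc $i'\to i$ of length $-c_{ii}$ for each $i$. Let $N$ be its incidence matrix, with $+1$ at tails and $-1$ at heads. Put $y=|x-x^*|$ componentwise, and put $p=\pi$ on persons and $p=-\pi$ on objects.

Let $s(p)$ be the vector of arc lengths minus $N^{\mathsf T}p$. By complementary slackness, $\Pi^*=\{p\mid s(p)\ge0\}$ in these coordinates. Define

$$Q=\mathrm{diag}(d),\qquad M=\lambda(2I-N^{\mathsf T}Q^{-1}N),\qquad g^k=s(p^k)+M(y^k-y^{k-1}).$$

The Cauchy-Schwarz inequality at each node gives $0\preceq M\preceq2\lambda I$. The price update and the optimality condition of the projection become

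$$p^k=p^{k-1}-\lambda Q^{-1}Ny^k,\qquad \langle g^k,\,y-y^k\rangle\ge0\quad\text{for all }0\le y\le\mathbf 1.\tag{1}$$

## 3. *Shortest Path Trees*

Replacing each path $i'\to i\to j'$ by one arc, and including the deleted arcs, gives a complete digraph on $\{1,\dots,n\}$ with lengths $w_{ij}=c_{ij}-c_{ii}$. Its cycles have positive length. Let $\delta(i,j)$ denote distance in this digraph. Shortest paths are almost surely unique, and we call them *geodesics*. The *excess* of a path from $i$ to $j$ is its length minus $\delta(i,j)$.

Fix a root $o$. The geodesics to $o$ form the *in-tree* of $o$. Let $\phi(i)$ be the successor of $i$ in this tree, with $\phi(o)=o$. Define

$$v_i=\delta(i,o),\qquad u_i=v_i+c_{ii},\qquad \sigma_{ij}=c_{ij}-u_i+v_j\ge0.$$

The *slack* $\sigma_{ij}$ vanishes for $j\in\{i,\phi(i)\}$, and the excess of a path to $o$ is its total slack. Let $\omega$ be the relative order of the $2n$ labeled numbers $u_i,v_i$.

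Transposing $c$ reverses the digraph and changes its lengths only by a potential difference. Every statement about in-trees and their slacks therefore has a mirror image for *out-trees*, formed by the geodesics from a root.

We compare $(\omega,\phi)$ with a *reference model*. Independently for each $i$, take $a_i$ uniform on $[0,1]$ and then $b_i$ uniform on $[a_i,1]$. Given these, choose each $\phi(i)$ independently and uniformly among the $m_i$ indices $j$ with $a_j<b_i$. Let $\omega$ be the order of the $a_i,b_i$, with $a$ in the role of $v$ and $b$ in that of $u$.

**Lemma 1.** For a fixed root:

(a) Given $(u,v,\phi)$, the variables $\sigma_{ij}-(v_j-u_i)_+$, for $j\notin\{i,\phi(i)\}$, are independent exponentials of mean $n$.

(b) The probability of any event determined by $(\omega,\phi)$ is at most $n^2$ times its probability in the reference model.

(c) With probability at least $1-2n^{-2}$, all the $u_i,v_i$ lie in an interval of length $24L$.

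**Proof.** After relabeling, the density of $c$ is $n!$ times the original density, restricted to the set where the identity is optimal. For a fixed tree $\phi$, pass from $c$ to $u$, $(v_i)_{i\ne o}$, and the slacks in (a). This change of variables is triangular with unit Jacobian. Its range is described by $u_i>\max\{v_i,v_{\phi(i)}\}$ and $\sigma_{ij}>(v_j-u_i)_+$. This gives (a), and shows that $(u,v,\phi)$ has density

$$n!\,n^{-(2n-1)}\exp\Big(-\frac1n\sum_{i,j}(u_i-v_j)_+\Big).$$

Suppose the $k$ lowest numbers comprise $\alpha_k$ of the $v_i$ and $\beta_k$ of the $u_i$. The $k$th gap occurs $\alpha_k(n-\beta_k)$ times in the sum. Given $(\omega,\phi)$, the gaps are therefore independent exponentials with rates $\alpha_k(n-\beta_k)/n$, and each admissible pair has probability

$$n!\prod_{k=1}^{2n-1}\frac1{\alpha_k(n-\beta_k)}.$$

In the reference model, on the time scale $-\log(1-\cdot)$, the points $a_i$ and $b_i$ are the first two rings of a rate-one Poisson clock. After $k$ rings, $n-\beta_k$ clocks are still running. The same pair $(\omega,\phi)$ thus has probability

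$$\frac1n\prod_{k=1}^{2n-1}\frac1{n-\beta_k}\prod_{i=1}^n\frac1{m_i}.$$

Since $\prod_k\alpha_k=(n-1)!\prod_im_i$, the ratio of the two probabilities is $n^2$. This proves (b).

Finally, $\alpha_k\ge k/2\ge\beta_k$, so the $k$th rate is at least $\min\{k,2n-k\}/4$. The sum of the gaps is thus stochastically dominated by $4(Z+Z')$, where $Z$ and $Z'$ are each distributed as the maximum of $n$ standard exponentials. Each exceeds $3L$ with probability at most $n^{-2}$. ■

Apply (c) to all in-trees and out-trees. With high probability, every arc of slack at most 1 in any of them is retained. This includes the optimal arcs and the arcs of all geodesics. Moreover, $(u,v)$ is a point of $\Pi^*$ with entries $O(L)$. Chernoff's bound gives $d(v)\le50L$ at every node. We use these facts without further comment.

Let $B(z,\ell)$ be the set of nodes that reach $z$ in at most $\ell$ applications of $\phi$.

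**Lemma 2.** With overwhelming probability there is a set of *good* nodes, determined by $(\omega,\phi)$, such that $v_j<u_i$ for all good $i,j$, and:

(a) $|B(z,\ell)|\lesssim\ell^2$ for all $z$ and all $\ell\ge1$.

(b) For $L^8\le\ell\le\sqrt n$, every tree path with $\ell$ nodes contains $\gtrsim\ell$ good nodes. If $z$ is its last node, then $B(z,2\ell)$ contains $\gtrsim\ell^2$ good nodes.

**Proof.** By Lemma 1(b), it suffices to find such a set in the reference model, where a tree path means a sequence of distinct consecutive nodes in an orbit of $\phi$. Call $i$ good if $a_i<1/2<b_i$, and let $X=\{i\mid b_i<L/\sqrt n\}$.

We have $\Pr(b_i\le t)\le t^2$ and $\Pr(i\text{ good},\,a_i<t)\ge t/4$. Chernoff's bound on a geometric grid shows that, with overwhelming probability, for all $t\in[L/\sqrt n,1]$,

$$\#\{b_i\le t\}\le2nt^2,\qquad \frac{nt}2\le\#\{a_i<t\}\le2nt,\qquad\#\{i\text{ good},\,a_i<t\}\ge\frac{nt}8.$$

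Condition on such $a,b$. Then $|X|\le2L^2$, and the $k$th smallest $m_i$ outside $X$ is at least $\sqrt{kn/8}$. Hence, for any set $W$,

$$\sum_{i\in W\setminus X}\frac1{m_i}\le6\sqrt{|W|/n},\qquad\sum_{i\notin X}\frac1{m_i^2}=O(L/n).\tag{2}$$

Let $R(i,j)=\Pr(\phi(i)=j)$ for $i\notin X$, and $R(i,j)=0$ for $i\in X$. An orbit follows the killed Markov chain $R$ until it meets $X$ or a node whose successor has already been revealed. From outside $X$, the chain moves to a good node with probability at least $1/16$. Also $R(i,j)\ge1/n$ for good $i,j$.

The nodes outside $X$ with $b_i\le1/20$ have $\sum1/m_i\le1/2$, by (2). Those with $b_i>1/20$ have $m_i\ge n/40$. Thus $\|\nu R\|_\infty\le\frac12\|\nu\|_\infty+40/n$ for every subprobability vector $\nu$. It follows that the bound $\|\nu\|_\infty\le80/n$ is preserved, and that

$$\sum_{t=1}^{\rho}R^t(i,j)\le\Gamma_i:=\frac2{m_i}+\frac{80\rho}n\qquad(i\notin X).\tag{3}$$

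For (a), let $B'(z,\ell)$ consist of the nodes that reach $z$ within $\ell$ steps without first meeting $X$. Sample $k=\lceil L^2\rceil$ uniform nodes independently, and reveal their orbits in turn for at most $\ell$ steps. To lie in $B'(z,\ell)$, a sample must hit $z$ or an earlier orbit before being killed. Conditional on the past, this has probability at most $80k(\ell+1)^2/n$. Therefore

$$\mathbb E\,|B'(z,\ell)|^k\le(320k\ell^2)^k,$$

and Markov's inequality gives $|B'(z,\ell)|\lesssim\ell^2$ with overwhelming probability. The sets $B'(z',\ell)$ with $z'\in X\cup\{z\}$ cover $B(z,\ell)$, which proves (a).

For (b), a path with $\ell$ nodes contains a subpath with $h=\lfloor\ell/(4L^2)\rfloor$ nodes that avoids $X$. We take a union bound over $\ell$ and the first node of this subpath. Reveal the subpath. The probability that it is simple, avoids $X$, and has fewer than $h/20$ good nodes is $e^{-\Omega(h)}$. We may therefore assume that its set $S$ of good nodes has size at least $h/20$.

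Put $\rho=\lfloor h/L^4\rfloor$ and $k=\lfloor n/(L\rho^2)\rfloor$. Sample $k$ uniform good nodes independently, and reveal their orbits in turn for at most $\rho$ steps. The set $W$ of nodes seen, including the subpath, always satisfies $\rho|W|/n=o(1)$.

Let $\xi_t$ be the chain started at a uniform good node, and let $2\le t\le\rho$. The chain avoids $X$ up to time $\rho$ with probability $1-o(1)$, so $\Pr(\xi_t\in S)\ge|S|/(20n)$. By (2) and (3), the probability that $\xi_t\in S$ after an earlier visit to $W$ or an earlier self-intersection is at most

$$\frac{80|S|}n\Big(\sum_{i\in W\setminus X}\Gamma_i+\sum_{i\notin X}\Gamma_i^2\Big)=o\Big(\frac{|S|}n\Big).$$

The remaining events are disjoint for different $t$, because $S\subseteq W$. Each sample therefore reaches $S$ within $\rho$ steps with conditional probability $\Omega(\rho h/n)$. The probability that none does is $e^{-\Omega(k\rho h/n)}=e^{-\Omega(L^3)}$.

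On the other hand, suppose $\phi$ is such that at most $n/(16k)$ good nodes reach $S$ within $\rho$ steps. Then all the samples miss these nodes with probability at least $1/2$. Such $\phi$ therefore have probability $e^{-\Omega(L^3)}$. Since $n/(16k)\gtrsim\ell^2$ and $\rho\le\ell$, (b) follows. ■

**Lemma 3.** With high probability:

(a) Every simple path of excess $S$ has $\lesssim\sqrt n+nS$ arcs.

(b) Every cycle has length $\gtrsim n^{-1/2}$.

(c) For every $z$, the number of nodes that can reach $z$ by a path with at most $n^{2/7}$ arcs and excess at most $n^{-2/3}$ is $\lesssim n^{4/7}$.

**Proof.** Take $\ell=\lfloor\sqrt n\rfloor$ in Lemma 2(b). Nodes spaced $3\ell$ apart along a tree path have disjoint sets $B(z,2\ell)$, each of size $\gtrsim n$ except possibly the first. Hence tree paths have at most $H$ nodes, where $H\lesssim\sqrt n$.

For (a), fix a root and condition on its tree. At most $n(Hn)^k$ simple paths to the root use exactly $k$ nontree arcs. By Lemma 1(a), each has excess at most $S$ with probability at most $(S/n)^k/k!$. Take $S=k/(e^2H)$ and sum over $k\ge4L$. Outside an event of probability $O(n^{-3})$, every path of excess $S$ has $k\le4L+e^2HS$. Such a path has at most $(k+1)H$ arcs. A union bound over roots proves (a).

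For (b), consider the cheapest cycle. Seen from any of its nodes $o$, it consists of an arc $(o,j)$ followed by the geodesic from $j$ to $o$. Its length is the slack $\sigma_{oj}$ for that root.

Let $Z_\ell$ count the roots $o$ whose tree satisfies Lemma 2(a) and has $\sigma_{oj}\le S$ for some $j\in B(o,\ell)\setminus\{o\}$. Then $\mathbb EZ_\ell\lesssim\ell^2S$. If the cheapest cycle has length at most $S$ and between $\ell/2$ and $\ell$ nodes, then $Z_\ell\ge\ell/2$. This has probability $\lesssim\ell S$. Summing over powers of two $\ell\le2H$ gives probability $\lesssim\sqrt n\,S$, which proves (b).

For (c), use the root $z$ and $\ell=\lceil n^{2/7}\rceil$. Begin with the set $B(z,\ell)$. Whenever a new nontree arc of slack at most $n^{-2/3}$ has its head in the current set, add $B(i,\ell)$ for its tail $i$. The final set contains all the nodes in question. By a union bound over sequences of arcs, the probability of making 50 additions is $\lesssim(\ell^2n^{-2/3})^{50}=o(n^{-4})$. Lemma 2(a) completes the proof. ■

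## 4. *Error Bounds*

We first bound flows in the residual network.

**Lemma 4.** With high probability, for all $p\in\Pi^*$ and all $y\ge0$,

$$\|y\|_1\lesssim n\big(\langle s(p),y\rangle+\|Ny\|\big),\qquad\|y\|_\infty\lesssim\sqrt n\big(\langle s(p),y\rangle+\|Ny\|\big),\tag{4}$$

$$\|y\|_\infty\lesssim n^{2/3}\langle s(p),y\rangle+n^{-2/7}\|y\|_1+n^{2/7}\|Ny\|.\tag{5}$$

**Proof.** Decompose $y$ into weighted simple cycles and simple paths, so that the paths starting at a node $v$ have total weight $((Ny)_v)_+$. All the paths together have weight at most $\sqrt{2n}\,\|Ny\|$.

Call the sum of $s(p)$ along a path or cycle its *cost*. The cost of a path between objects is at least its excess. By Lemma 3, a path or cycle of cost $S$ has $\lesssim\sqrt n+nS$ arcs, and a cycle has $S\gtrsim n^{-1/2}$. This gives (4).

For (5), consider the paths and cycles through a given arc. Those of cost above $n^{-2/3}$, which include all cycles, are covered by the first term. Paths with more than $n^{2/7}$ arcs are covered by the second. By Lemma 3(c) and the degree bound, the rest start in a set of $\lesssim n^{4/7}$ nodes. The Cauchy-Schwarz inequality gives the third term. ■

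We now turn to prices. Until Theorem 3, $p$ denotes a vector on the $n$ nodes of the digraph of Section 3. For retained arcs, define the *violations* and their total by

$$\gamma_{ij}=(p_i-p_j-w_{ij}-2/n)_+,\qquad G=\sum\gamma_{ij}.$$

For any root $o$, the function $f=p-\delta(\cdot,o)$ satisfies

$$f_i-f_j\le\sigma_{ij}+\gamma_{ij}+2/n\tag{6}$$

on retained arcs.

A *checkpoint* of a tree at scale $\ell$ is a node whose depth is a positive multiple of $3\ell$ and which has a descendant $\ell$ steps below it. Every node of depth at least $4\ell$ has a unique checkpoint between $\ell$ and $4\ell-1$ steps above it, which we call *its* checkpoint.

**Lemma 5.** There is an integer $\ell_0\lesssim1$ such that, with high probability, the following holds for all roots $o$, all integers $\ell\in[\ell_0,\sqrt n/\ell_0]$, all $t\ge1/\ell$, and all $p$. There is a number $\mu$ such that

$$p_z-\delta(z,o)=\mu+\tilde O(t)$$

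at all but $\lesssim G/t$ checkpoints $z$ of the in-tree of $o$. In particular, there are no exceptions if $G=0$. The same holds for $p_z+\delta(o,z)$ in the out-tree.

**Proof.** We connect the checkpoints by an expander that does not depend on $p$. Condition on $(u,v,\phi)$ satisfying Lemma 2, and take $\ell_0$ to be a sufficiently large power of $L$, rounded up.

Let $Z$ be the set of checkpoints. The sets $B(z,4\ell)$ with $z\in Z\cup\{o\}$ cover all nodes. Hence $|Z|\gtrsim n/\ell^2$ and $|Z|\ge L^3$. The *basins* $B(z,2\ell)$, $z\in Z$, are disjoint, and each contains $\gtrsim\ell^2$ good nodes.

The *exit path* of $z$ consists of the first $\ell$ nodes on its way to the root. It contains $\gtrsim\ell$ good nodes. A node $i$ lies on $\lesssim1$ exit paths, because the corresponding basins lie in $B(i,3\ell)$. By Hall's theorem, we can choose disjoint sets $F_z$, each consisting of $\gtrsim\ell$ good nodes on the exit path of $z$.

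For $z\ne z'$, draw a *link* from $z$ to $z'$ if $\sigma_{ij}\le t_0$ for some $i\in F_z$ and some good $j$ in the basin of $z'$. By Lemma 1(a), links occur independently. Each has probability at least $1-e^{-\theta}$, where

$$\theta\gtrsim t_0\ell^3/n\gtrsim t_0\ell/|Z|.$$

We can therefore choose $t_0\lesssim1/\ell$ so that each probability is at least $L^2/|Z|$. The implied constant does not depend on $\ell_0$, so we may assume $t_0\le1$.

Thin the links to probability exactly $L^2/|Z|$. Chernoff's bound and a union bound over sets give two properties with overwhelming probability. All in-degrees and out-degrees are at most $\Delta=2L^2$. Every $S\subseteq Z$ with $|S|\le|Z|/2$ has at least $|S|$ outgoing links and at least $|S|$ incoming links.

Each link is realized by a walk of at most $3\ell$ retained arcs with total slack at most $t_0$. Every arc of this walk has its tail on the exit path of $z$ or in the basin of $z'$. Hence each arc is used $\lesssim1$ times in all.

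Now let $p$ be arbitrary. Call a link *bad* if the violations on its walk total more than $t$. The number of bad links is $b\lesssim G/t$. By (6), every other link satisfies $f_z-f_{z'}\le t'$, where $t'=t_0+t+6\ell/n\lesssim t$.

Let $\mu$ be a median of $f$ on $Z$, and let $S_k=\{z\in Z\mid f_z>\mu+kt'\}$. A link leaving $S_{k+1}$ is bad or ends in $S_k\setminus S_{k+1}$. Thus $|S_{k+1}|\le b+\Delta(|S_k|-|S_{k+1}|)$, that is,

$$|S_{k+1}|-b\le\frac{\Delta}{\Delta+1}\big(|S_k|-b\big).$$

Hence $|S_k|\le b$ for $k=\lceil L^4\rceil$. Incoming links give the same bound below the median. The out-tree statement is the mirror image. ■

Fix a node $o$, and let $o_1$ be a deepest node of its in-tree. The geodesic from $o_1$ to $o$ is the *trunk*. By Lemma 2(a), it has $\gtrsim\sqrt n$ arcs. Enlarging $\ell_0$, we may assume that it has at least $8\sqrt n/\ell_0$ arcs. Define

$$p_i^+=\delta(i,o),\qquad p_i^-=\delta(o_1,o)-\delta(o_1,i).$$

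These vectors agree on the trunk, and $p_i^+-p_j^+\le w_{ij}$ for all $i,j$. The next lemma shows that they bound all long distances from below.

**Lemma 6.** Under the conclusion of Lemma 5, let $\ell\in[\ell_0,\sqrt n/\ell_0]$ be an integer. If the geodesics from $i$ to $j$ and from $o_1$ to $j$ both have at least $8\ell$ arcs, then
$$p_i^+-p_j^-\le\delta(i,j)+\tilde O(1/\ell).$$

**Proof.** Let $z$ be the checkpoint of $o_1$ in the in-tree of $j$, and let $z'$ be the checkpoint of $j$ in the out-tree of $o_1$. They occur in this order on the geodesic from $o_1$ to $j$.

The function $f=p^+-\delta(\cdot,j)$ is nondecreasing along geodesics to $j$. By Lemma 5 with $G=0$, it varies by $\tilde O(1/\ell)$ over the checkpoints of the in-tree of $j$. Passing from $i$ to its checkpoint, then to $z$, and then to $z'$, we get

$$f_i\le f_{z'}+\tilde O(1/\ell)=(p^+_{z'}-p^-_{z'})+p_j^-+\tilde O(1/\ell).$$

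By Lemma 5 again, $p^+-p^-$ varies by $\tilde O(1/\ell)$ over the checkpoints of the out-tree of $o_1$. It vanishes at those on the trunk, so $p^+_{z'}-p^-_{z'}=\tilde O(1/\ell)$. ■

**Lemma 7.** With high probability, for every $p$ there is a vector $h\ge0$ such that
$$p_i-p_j\le\delta(i,j)+h_i+h_j\quad\forall\,i,j,\qquad\|h\|^2\lesssim1+\sqrt n\,G+G^2.$$

**Proof.** Let $C_1$ be a sufficiently large constant, and put

$$t_1=L^{C_1}\max\{n^{-1/2},\ G^{1/2}n^{-1/4},\ Gn^{-1/2}\}.$$

Fix $t\ge t_1$ and set $\ell=\max\{\ell_0,\lceil1/t\rceil\}$. Then $\ell\le\sqrt n/\ell_0$ and

$$G/t\le3\ell_0L^{-C_1}\sqrt n/\ell.\tag{7}$$

Lemma 5 gives a number $\mu^+$ for $p-p^+$ in the in-tree of $o$, and a number $\mu^-$ for $p-p^-$ in the out-tree of $o_1$. We first compare them.

The trunk contains $\gtrsim\sqrt n/\ell$ arc-disjoint segments of $8\ell$ arcs. Each has in its interior a checkpoint $z$ of the in-tree, followed by a checkpoint $z'$ of the out-tree. By (7), some segment has total violation at most $t$ and has neither checkpoint exceptional. Summing (6) from $z$ to $z'$, and using $p^+_{z'}=p^-_{z'}$, gives

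$$\mu^+\le\mu^-+\tilde O(t).\tag{8}$$

Let $W_t$ consist of the nodes $i$ for which at least one of the following holds:

1. The depth of $i$ in one of these two trees is less than $8\ell$.
2. The checkpoint of $i$ in one of the two trees is exceptional.
3. Some geodesic with at most $8\ell$ arcs, starting or ending at $i$, has total violation above $t$.

By Lemma 2(a) and its mirror image, a given arc lies on a geodesic of at most $8\ell$ arcs starting or ending at $i$ for only $\lesssim\ell^2$ nodes $i$. Thus $\lesssim\ell^2G/t$ nodes satisfy the third condition. The same lemma bounds the first two classes, and we obtain

$$|W_t|\lesssim\ell^2(1+G/t).$$

We claim that

$$p_i-p_j\le\delta(i,j)+\tilde O(t)\qquad\forall\,i,j\notin W_t.\tag{9}$$

If the geodesic from $i$ to $j$ has at most $8\ell$ arcs, this follows by summing along it. Otherwise, comparing $i$ and $j$ with their checkpoints gives

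$$p_i-p_i^+\le\mu^++\tilde O(t),\qquad p_j-p_j^-\ge\mu^--\tilde O(t),$$

and (9) follows from (8) and Lemma 6.

Use the levels $t=t_1,2t_1,4t_1,\dots$, stopping at the first that is at least $G+n^{-1/2}$. At this last level we replace $W_t$ by the empty set. Then (9) still holds, by Lemma 3(a).

Let $\tau_i$ be the lowest level such that $i\notin W_t$ at every level $t\ge\tau_i$. Applying (9) at level $\max\{\tau_i,\tau_j\}$ gives the required inequalities with $h_i\lesssim\tau_i$. There are $O(L)$ levels before the last, and they lie in $[n^{-1/2},G+1]$. Summing over these,

$$\sum_i\tau_i^2\le nt_1^2+\sum_t4t^2|W_t|\lesssim nt_1^2+\sum_t(1+t^2)(1+G/t)\lesssim1+\sqrt n\,G+G^2.\qquad■$$

We return to price vectors $p$ on all $2n$ nodes. For $\eta\ge0$, define
$$G_\eta(p)=\sum_e\big(-s_e(p)-\eta\big)_+.$$

**Theorem 3.** With high probability, for all $p$ and all $\eta\ge0$,

$$\mathrm{dist}(p,\Pi^*)\lesssim\sqrt n\,G_\eta(p)+n\eta,\tag{10}$$

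$$\mathrm{dist}^2(p,\Pi^*)\lesssim1+\sqrt n\,G_{1/n}(p)+G_{1/n}(p)^2.\tag{11}$$

**Proof.** Suppose that the object prices satisfy $p_{i'}-p_{j'}\le\delta(i,j)+h_i+h_j$ for all $i,j$. Define

$$\hat p_{i'}=\min_j\{p_{j'}+h_j+\delta(i,j)\}.$$

Then $|\hat p_{i'}-p_{i'}|\le h_i$ and $\hat p_{i'}-\hat p_{j'}\le w_{ij}$. The interval

$$\Big[\hat p_{i'}+c_{ii},\ \min_{j\ne i,\ (i,j')\text{ retained}}(c_{ij}+\hat p_{j'})\Big]$$

is therefore nonempty. Let $\hat p_i$ be its nearest point to $p_i$. Then $\hat p\in\Pi^*$. Moreover, $|\hat p_i-p_i|$ is at most the largest value of $(-s_e(p))_++h_j$ over the arcs $e$ joining $i$ and an object $j'$. By the degree bound,

$$\|\hat p-p\|\lesssim\|h\|+G_\eta(p)+\sqrt n\,\eta.$$

Summing along geodesics and using Lemma 3(a), we may take every $h_i\lesssim G_\eta(p)+\sqrt n\,\eta$. This gives (10).

Each arc of the digraph of Section 3 consists of two residual arcs, and each residual arc occurs in $O(L)$ retained arcs of that digraph. Thus $G\lesssim G_{1/n}(p)$, and Lemma 7 gives (11). ■

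## 5. *Convergence Rate*

Write $\|y\|_M^2=y^{\mathsf T}My$, and similarly for $Q$. Define

$$V_k(y,p)=\|y^k-y\|_M^2+\frac1\lambda\|p^k-p\|_Q^2,\qquad E_k=\min_{p\in\Pi^*}V_k(0,p),$$

and let $J_k=V_k(y^{k-1},p^{k-1})$. By (1), $J_k\ge\lambda\|Ny^k\|^2_{Q^{-1}}$. Expanding the squares and using (1) gives

$$V_{k-1}(y,p)-V_k(y,p)=J_k+2\langle g^k,y-y^k\rangle+2\langle s(p),y^k\rangle-2\langle s(p^k),y\rangle.\tag{12}$$

For $y=0$ and $p\in\Pi^*$, every term on the right is nonnegative. Thus $V_k(0,p)$ and $E_k$ are nonincreasing, and

$$2\lambda\|y^k\|^2=\|y^k\|_M^2+\lambda\|Ny^k\|_{Q^{-1}}^2\le E_{k-1}.\tag{13}$$

Consider a *window* of iterations $l=k+1,\dots,T$, where $T=k+K$. Put $E=E_k$, and let $p^*\in\Pi^*$ attain this minimum. With sums taken over the window, define

$$Y=\sum_ly^l,\qquad\bar p=\frac1K\sum_lp^l,\qquad\kappa=\frac1K\sum_l\|y^l\|_M^2,\qquad D=\frac1\lambda\min_{p\in\Pi^*}\|\bar p-p\|_Q^2.$$

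A small value of $D$ does not by itself exclude large oscillations of the prices. The next lemma shows that such oscillations cannot persist when $\kappa$ is also small.

**Lemma 8.** If $\kappa\le E/100$ and $D\le E/100$, then $E_T\le\frac45E$.

**Proof.** We may assume $E>0$. Write $E_T=(1-\epsilon)E$, and set

$$U=\frac1{\lambda K}\sum_l\|p^l-p^*\|_Q^2,\qquad b=\frac1\lambda\|\bar p-p^*\|_Q^2.$$

By monotonicity, $E_T\le\kappa+U\le E$. If $p$ attains the minimum defining $D$, then the average of $V_l(0,p)$ equals $\kappa+U-b+D$ and is at least $E_T$. Hence $b\le\epsilon E+D$.

Use in (1), at iteration $l$, the test vector $z^l=(y^{l+1}+\dots+y^T)/K$. It satisfies $0\le z^l\le\mathbf 1$ and $Nz^l=Q(p^l-p^T)/(\lambda K)$. Summing over $l$ gives

$$\frac1{\lambda K}\sum_l\langle p^l-p^*,Q(p^l-p^T)\rangle\le\sum_l\big(\langle s(p^*),z^l\rangle-\langle g^l,y^l\rangle\big)+\sum_l\langle M(y^l-y^{l-1}),z^l\rangle.$$

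The left side equals $U-\langle\bar p-p^*,Q(p^T-p^*)\rangle/\lambda$, which is at least $U-\sqrt{bE}$. Since $\sum_lz^l\le Y$, identity (12) bounds the first sum on the right by $\epsilon E/2$. By summation by parts, the second equals

$$-\langle My^k,z^{k+1}\rangle+\frac1K\sum_{l=k+1}^{T-1}\langle My^l,y^{l+1}\rangle\le\sqrt{E\kappa}+\kappa.$$

Combining these estimates with $E_T\le\kappa+U$ and dividing by $E$, we obtain

$$1-\epsilon\le0.12+\epsilon/2+\sqrt{\epsilon+0.01}.$$

This fails for every $\epsilon\le1/5$. ■

**Proof of Theorem 1.** We work on the event where the conclusions of Sections 3 and 4 hold. This event does not depend on $\lambda$. Since $\Pi^*$ contains a point with entries $O(L)$, we have $E_0\lesssim\lambda n+n/\lambda$.

In any window, (1) and (12) give

$$\langle s(p^*),Y\rangle\le E/2,\qquad\|NY\|\lesssim\sqrt{E/\lambda},\qquad\sum_l\|Ny^l\|^2\lesssim E/\lambda.\tag{14}$$

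Summing (12) with $p=p^*$ also gives, for all $0\le y\le\mathbf 1$,

$$-2K\langle s(\bar p),y\rangle\le V_k(y,p^*)\le2E+4\lambda\|y\|^2.$$

For $\theta\in(0,1]$, take $y_e=\theta$ where $-s_e(\bar p)>2\lambda\theta/K$, and $y_e=0$ elsewhere. Then

$$G_{2\lambda\theta/K}(\bar p)\le\frac E{K\theta}.\tag{15}$$

We first prove (i). Let $K\ge L^{C_2}(\lambda n+\sqrt n/\lambda)$, with $C_2$ large. Then $2\lambda/K\le1/n$ and $E/K\le\sqrt n$. By (15) with $\theta=1$ and the error bound (11),

$$D\lesssim\frac1\lambda+\frac{\sqrt n}{\lambda K}E.$$

Since $\|y^l\|^2\le\|y^l\|_1$, inequalities (4) and (14) give

$$\kappa\le\frac{2\lambda}K\|Y\|_1\lesssim\frac{\lambda n}K\big(E+\sqrt{E/\lambda}\big).$$

Hence there is a constant $C_3$ such that, for $C_2$ large, Lemma 8 applies whenever $\lambda E\ge L^{C_3}$. After $O(L)$ windows of the least permitted length, we reach an iteration $k\lesssim\lambda n+\sqrt n/\lambda$ with $\lambda E_k\le L^{C_3}$.

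For a window of any length starting there, (4) and (14) give $\|Y\|_\infty\lesssim\sqrt n/\lambda$. Each of the first $k$ iterations contributes at most 1 to the error of an arc. This proves (i).

For (ii), let $K=\lceil L^{C_4}(\lambda n+\sqrt n/\lambda+n^{6/7})\rceil$, with $C_4\ge C_2$ large. We show that Lemma 8 then also applies when $0<\lambda E\le L^{C_3}$. Put $\zeta=\sqrt{E/\lambda}$, so that $\zeta\lesssim1/\lambda$ and $E\lesssim\zeta$.

Using (15) with $\theta=\min\{1,\zeta n^{-1/4}\}$, and then (10), we get

$$D\lesssim E\,\frac{n(\zeta^2+\sqrt n)}{K^2}\lesssim E\,\frac{n/\lambda^2+n^{3/2}}{K^2}.$$

Thus $D\le E/100$.

By (4), (14), and Markov's inequality, all but a fraction $1/200$ of the iterations in the window satisfy

$$\langle s(p^*),y^l\rangle\lesssim\frac\zeta K,\qquad\|y^l\|_1\lesssim\frac{n\zeta}K,\qquad\|Ny^l\|\lesssim\frac\zeta{\sqrt K}.$$

For these iterations, (5) and $K\ge n^{6/7}$ give $\|y^l\|_\infty\lesssim\zeta n^{-1/7}$. Therefore

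$$\|y^l\|_M^2\le2\lambda\|y^l\|_\infty\|y^l\|_1\lesssim E\,n^{6/7}/K.$$

The other iterations have $\|y^l\|_M^2\le E$. Hence $\kappa\le E/100$ for $C_4$ large.

It follows that $E_k\le(4/5)^{\lfloor k/K\rfloor}E_0$ for all $k$. We now use (13) and $\mathrm{dist}^2(p^k,\Pi^*)\le\lambda E_k$. The prefactors are polynomial in $n$, and are absorbed by taking $K_2$ at least a large constant multiple of $KL$. ■

## 6. *A Lower Bound*

The lower bound rests on the fact that the early iterates cannot respond quickly to changes in the costs.

**Lemma 9.** If $c$ and $\tilde c$ have the same retained arcs, then the corresponding iterates satisfy
$$\|x^k-\tilde x^k\|\le\frac k\lambda\|c-\tilde c\|.$$
The same bound holds for the running averages.

**Proof.** Let $M_0=\lambda(2I-A^{\mathsf T}Q^{-1}A)\succeq0$, omitting any isolated nodes. Write $\xi^k=x^k-\tilde x^k$ and $z^k=(\xi^k,\pi^k-\tilde\pi^k)$. Use the seminorm
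$$\|(\xi,\pi)\|_*^2=\|\xi\|_{M_0}^2+\|\pi\|_Q^2/\lambda.$$

Adding the optimality conditions of the two projections gives $\langle z^k-z^{k-1},z^k\rangle_*\le\|c-\tilde c\|\,\|\xi^k\|$. Equivalently,

$$R_k^2:=\|z^k\|_*^2+\|z^k-z^{k-1}\|_*^2\le\|z^{k-1}\|_*^2+2\|c-\tilde c\|\,\|\xi^k\|.$$

As in (13), $2\lambda\|\xi^k\|^2\le R_k^2$. Hence $R_k\le R_{k-1}+\sqrt{2/\lambda}\,\|c-\tilde c\|$, with $R_0=0$. The claims follow. ■

**Proof of Theorem 2.** The optimal cost divided by $n$ has mean tending to $\pi^2/6$ (Aldous 2001) and variance tending to zero (Wästlund 2005). It is thus at most 2 with high probability.

Fix $k\le\lambda n/(50L)$, and let $\hat x$ denote either $x^k$ or $\bar x^k$. Let $\mathcal S$ be the set of cost matrices with a unique optimum $x^*$, of cost at most $2n$, for which $\|\hat x-x^*\|_\infty\le1/4$. Put

$$\eta=\frac{5L}n,\qquad\psi(t)=\min\Big\{t,\ \frac{4(25L-t)_+}{25L-4}\Big\}\le4.$$

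For large $n$, the map $t\mapsto t+\eta\psi(t)$ is an increasing bijection of $[0,\infty)$ that fixes $[25L,\infty)$. Let $\Phi$ apply this map to the optimal entries of $c$ and leave the other entries unchanged.

We claim that $\Phi$ is injective on $\mathcal S$. Suppose $\Phi(c)=\Phi(\tilde c)$, and let the two optimal assignments differ in $m$ coordinates. Then $c$ and $\tilde c$ have the same retained arcs. They agree outside those $m$ coordinates and differ by at most $4\eta$ on them. By Lemma 9,

$$\tfrac12\sqrt m\le\|\hat x(c)-\hat x(\tilde c)\|\le\frac n{50L}\,4\eta\sqrt m=\tfrac25\sqrt m.$$

Thus $m=0$ and $c=\tilde c$.

On $\mathcal S$, at least half of the optimal entries are at most 4. The Jacobian of the piecewise affine map $\Phi$ is therefore, almost everywhere, at least

$$(1+\eta)^{n/2}\Big(1-\frac{4\eta}{25L-4}\Big)^{n/2}=n^{5/2-o(1)}.$$

The density at $\Phi(c)$ is at least $e^{-4\eta}$ times that at $c$. Since $\Phi(\mathcal S)$ has probability at most one, $\Pr(\mathcal S)\le n^{-2}$ for large $n$. A union bound over the two outputs and at most $n^{3/2}$ values of $k$ gives the first term of the theorem.

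For the second term, $r(x)\le\mathbf 1$ implies $\pi^l\le l\lambda\mathbf 1$. By induction, an arc with $c_{ij}\ge2k\lambda$ carries no flow during the first $k$ iterations. If $k\le1/(100\lambda)$, only arcs of cost below $1/50$ can carry flow. With high probability there are fewer than $n$ such arcs. ■

We close with the limits of these results. Theorem 2 shows that no penalty in its range, chosen as a function of $n$, gives an iteration exponent below $1/2$, while Theorem 1 attains $3/4$. We have not determined the true count for $\lambda<n^{-1/4}$, nor whether the term $n^{6/7}$ in Theorem 1(ii) is necessary. The upper bounds use exponential costs and logarithmic degrees, and so do not cover the unpruned problem or the generator used in the original experiments. Finally, we bound the time needed to identify the optimum and to reach any given accuracy, but not the time of the exact finite termination that Eckstein and Bertsekas observed.

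## References

ALDOUS, D. J. (2001), "The ζ(2) Limit in the Random Assignment Problem". *Random Structures and Algorithms* **18**:381-418.

APPLEGATE, D., HINDER, O., LU, H., LUBIN, M. (2023), "Faster First-Order Primal-Dual Methods for Linear Programming Using Restarts and Sharpness". *Mathematical Programming* **201**:133-184.

BAYATI, M., SHAH, D., SHARMA, M. (2008), "Max-Product for Maximum Weight Matching: Convergence, Correctness, and LP Duality". *IEEE Transactions on Information Theory* **54**:1241-1251.

BRUNSCH, T., CORNELISSEN, K., MANTHEY, B., RÖGLIN, H. (2012), *Smoothed Analysis of Belief Propagation for Minimum-Cost Flow and Matching*. arXiv:1211.3299.

BUCHIN, K., HAR-PELED, S., OLÁH, D. (2020), "A Spanner for the Day After". *Discrete and Computational Geometry* **64**:1167-1191.

COLE, R., HERTRICH, C., TAO, Y., VÉGH, L. A. (2023), *A First Order Method for Linear Programming Parameterized by Circuit Imbalance*. arXiv:2311.01959.

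ECKSTEIN, J., BERTSEKAS, D. P. (1990), *An Alternating Direction Method for Linear Programming*. Report LIDS-P-1967, Laboratory for Information and Decision Systems, MIT.

FRIEZE, A., SORKIN, G. B. (2007), "The Probabilistic Relationship Between the Assignment and Asymmetric Traveling Salesman Problems". *SIAM Journal on Computing* **36**:1435-1452.

HE, B., YUAN, X. (2012), "Convergence Analysis of Primal-Dual Algorithms for a Saddle-Point Problem: From Contraction Perspective". *SIAM Journal on Imaging Sciences* **5**:119-149.

HINDER, O. (2023), *Worst-Case Analysis of Restarted Primal-Dual Hybrid Gradient on Totally Unimodular Linear Programs*. arXiv:2309.03988.

HOUDAYER, J., MARTIN, O. C. (1998), "Droplet Phenomenology and Mean Field in a Frustrated Disordered System". *Physical Review Letters* **81**:2554-2557.

MORDANT, G. (2026), *A Central Limit Theorem for the Random Assignment Problem*. arXiv:2608.05123.

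POCK, T., CHAMBOLLE, A. (2011), *Diagonal Preconditioning for First Order Primal-Dual Algorithms in Convex Optimization*. Proceedings of the IEEE International Conference on Computer Vision.

SALEZ, J., SHAH, D. (2009), "Belief Propagation: An Asymptotically Optimal Algorithm for the Random Assignment Problem". *Mathematics of Operations Research* **34**:468-480.

TA-SHMA, N. (2015), *A Simple Proof of the Isolation Lemma*. Electronic Colloquium on Computational Complexity, Report TR15-080.

WÄSTLUND, J. (2005), *The Variance and Higher Moments in the Random Assignment Problem*. Linköping Studies in Mathematics, No. 8.
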